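# The Log-Det Relaxation in Continuous Compressed Sensing Super-Resolves Exactly Two Sources per Measurement Vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the log-det relaxation that Yang and Xie proposed for recovering $K$ continuous frequencies from $L$ measurement vectors, and ask how many sources it resolves without a separation condition. For generic amplitudes the answer is $2L$. As the regularization vanishes, the optimal value counts $\min(K,2L)$ atoms rather than $K$. Under a spark condition and at any separation, small regularization makes all global minimizers exact if $K<2L$, and a local minimizer exact if $K=2L$. If $K>2L$, one close pair of frequencies prevents the true solution from being even stationary, for every regularization. With a single measurement vector, the relaxation does not improve the worst-case separation condition of the atomic norm at all.

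## 1. Introduction

Continuous compressed sensing recovers a few sinusoids with arbitrary frequencies from a subset of $N$ uniform samples. Atomic norm minimization (ANM) succeeds when the frequencies are well separated [3, 4]. With full data a separation of about $2.52/N$ suffices [5], and about $2/N$ is necessary [6]. Yang and Xie [1] treated single and multiple measurement vectors (SMV and MMV) by minimizing the rank of a bordered Toeplitz matrix. They applied the log-det heuristic [7] to this whole matrix, obtaining reweighted trace minimization (RWTM), and expected it to need less separation than ANM. Later work obtained high resolution with other objectives. A log-det penalty on the Toeplitz block alone, plus a trace term, tends to the atomic $\ell_0$ norm as the regularization vanishes [8, Theorem 2], and suitably weighted atomic norms can dispense with separation [9]. We know of no recovery guarantee or converse for the objective of [1].

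In this paper, we show that this objective behaves quite differently from the one in [8]. It can count at most two atoms per measurement vector, and this budget is shared by the whole spectrum. Within the budget the expectation of [1] holds in the strongest form, since no separation is needed. Beyond it a resolution limit of order $1/N$ returns. The limit belongs to the objective, so no initialization or global solver removes it.

## 2. Signal Recovery via Log-Det Minimization

### 2.1 Log-Det Minimization

Let $a(f)=N^{-1/2}[1,e^{\mathrm i2\pi f},\dots,e^{\mathrm i2\pi(N-1)f}]^T$. Given distinct frequencies $f_1,\dots,f_K$, write $a_k=a(f_k)$, $A=[a_1,\dots,a_K]$ and $Y^o=AS$, where $S\in\mathbb C^{K\times L}$ has nonzero rows $s_k$. Distances between frequencies are taken modulo 1. We observe, without noise, the $M$ rows of $Y^o$ indexed by $\Omega\subset[N]$. We assume $K<N$. We also assume $L\le K$, since a unitary change of snapshots leaves at most $K$ nonzero columns.

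The relaxation of [1] minimizes $F_\epsilon(U)=\ln\det(I+U/\epsilon)$ over

$$\mathcal F=\left\{U=\begin{bmatrix}W&Y^H\\ Y&T\end{bmatrix}\succeq0:\ T\text{ is Toeplitz},\ Y_\Omega=Y^o_\Omega\right\}.$$

An RWTM iteration replaces $U$ by a minimizer of $\operatorname{tr}[(U+\epsilon I)^{-1}U']$ over $U'\in\mathcal F$. We call $U$ *stationary* if it is itself such a minimizer. Local minimizers are stationary. So are limit points of RWTM, as one sees by passing to the limit in

$$F_\epsilon(U_{j+1})\le F_\epsilon(U_j)+\operatorname{tr}[(U_j+\epsilon I)^{-1}(U'-U_j)],\qquad U'\in\mathcal F.$$

Frequencies are read from the Vandermonde decomposition. A positive semidefinite Toeplitz matrix of rank $r$ is a positive combination of $r$ matrices $a(g)a(g)^H$, uniquely so if $r<N$. We call $U$ *exact* if it equals

$$U(P)=XX^H,\qquad X=\begin{bmatrix}S^HP^{-1/2}\\ AP^{1/2}\end{bmatrix},\qquad P=\operatorname{diag}(p_1,\dots,p_K)\succ0 .$$

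When $A_\Omega$ has full column rank, a stationary point yields precisely the true frequencies if and only if it is exact. Indeed, $T=APA^H$ forces $Y=Y^o$, and stationarity forces $W=Y^HT^+Y$.

**Definition 1.** The matrix $S$ is *generic* if its $L\times L$ minors are nonzero and no two of them have a real ratio.

Almost every $S$ is generic.

### 2.2 Confluent Spark of Continuous Dictionary

Let $h$ be a monic polynomial of degree $j$ with all roots on the unit circle. Denote by $\mathcal V(h)$ the $j$-dimensional space of sequences satisfying the linear recurrence with characteristic polynomial $h$. It is spanned by sinusoids and, at multiple roots, their derivatives in $f$. For $j\le N$ we identify it with a subspace of $\mathbb C^N$, which depends continuously on $h$.

**Definition 2.** The *confluent spark* $\operatorname{spark}^*(\Omega)$ is the least degree of such an $h$ for which a nonzero sequence in $\mathcal V(h)$ vanishes on $\Omega$.

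Allowing only simple roots gives the spark of [1], which is at least $\operatorname{spark}^*(\Omega)$. If $\Omega$ contains $m$ consecutive integers, then $\operatorname{spark}^*(\Omega)>m$. Our positive results assume

$$K<\frac{\operatorname{spark}^*(\Omega)-1+L}{2}.\tag{1}$$

By [1, Theorem 2], proved in [2], condition (1) and $\operatorname{rank}S=L$ make $AS$ the only decomposition with at most $K$ atoms that fits the data. For consecutive samples, (1) is the same as the condition in that theorem.

### 2.3 Sufficient Condition for Exact Recovery

**Theorem 1.** If $S$ is generic and (1) holds, then as $\epsilon\to0$,

$$\min_{\mathcal F}F_\epsilon=\min(K,2L)\ln(1/\epsilon)+O(1).$$

For fixed $U$, the ratio $F_\epsilon(U)/\ln(1/\epsilon)$ tends to $\operatorname{rank}U$, whose minimum over $\mathcal F$ is $K$. Theorem 1 shows that limit and minimum commute only when $K\le2L$. The reason is that $T$ can shrink to the level $\epsilon$ at the price of $L$ eigenvalues of order $1/\epsilon$, each of which counts twice.

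**Theorem 2.** Let $S$ be generic and let (1) hold. For any distinct frequencies there is $\epsilon_0>0$ such that for $0<\epsilon<\epsilon_0$:

1. if $K<2L$, every global minimizer is exact;
2. if $K=2L$, there is an exact local minimizer.

In both cases, one RWTM iteration started sufficiently near the minimizer returns an exact matrix.

Theorem 2 gives exact recovery at positive $\epsilon$, including when $S$ has rank below $K$. It does not assert convergence from a distant starting point.

### 2.4 Resolution Limit

**Theorem 3.** Let $S$ be generic, $K\ge2L$ and $\sigma>0$. There is $\delta_0=\delta_0(S,\sigma)>0$ with the following property. Suppose that $f_2,\dots,f_K$ are mutually separated by at least $\sigma/N$ and that $|f_1-f_2|<\delta_0/N$. Then for all $N>K$, all $\Omega$ and all $\epsilon>0$:

1. if $K=2L$, no global minimizer is exact;
2. if $K>2L$, no stationary point is exact.

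Theorem 3 shows that both thresholds in Theorem 2 are sharp for every generic $S$, even with full data. In the second case RWTM has no exact limit point, whatever its initialization. The effect is not local in frequency. For $L=1$, an arbitrarily close pair gives an exact local minimizer, which is destroyed by adding one distant source.

### 2.5 The SMV Case

For $L=1$ we can also compare constants. Say that ANM *fails strictly* if some decomposition $y'=\sum_l\gamma_la(g_l)$ fits the data and has $\sum_l|\gamma_l|<\sum_k|s_k|$.

The *$m$-fold copy* of an instance has length $mN$ and sample set $\{m(n-1)+r:n\in\Omega,\ r\in[m]\}$. It has amplitude $s_k$ at each frequency $(f_k+j)/m$, $0\le j<m$. Copying preserves $M/N$, $K/N$ and $N\Delta_f$, where $\Delta_f$ is the minimal separation.

**Theorem 4.** Let $L=1$. If ANM fails strictly on an instance, then for all large $m$ its $m$-fold copy has no exact stationary point for any $\epsilon>0$.

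Thus, with full data, any condition on $N\Delta_f$ and $K/N$ that guarantees an exact stationary point for all amplitudes already makes the true decomposition optimal for ANM. Theorems 3 and 4 concern stationary points at a fixed $\epsilon$. They do not exclude gains from early stopping, which was used in the simulations of [1].

## 3. Proofs of Exact Recovery

In this section $S$ is generic and (1) holds, so $\operatorname{spark}^*(\Omega)\ge2K-L+2$. In particular, $A_\Omega$ and $Y^o_\Omega$ have full column rank. Positive constants $c,C$ may depend on the instance but not on $\epsilon$. Eigenvalues $\lambda_j$ are in decreasing order, and $S_J$ consists of the rows of $S$ indexed by $J$.

We use a rank-aware spark count as in [10]. If a subspace of $\mathcal V(h)$ of dimension $\kappa\ge1$ vanishes on $\Omega$, then

$$\operatorname{spark}^*(\Omega)\le\deg h-\kappa+1,\tag{2}$$

because the subspace meets $\mathcal V(\tilde h)$ nontrivially for any divisor $\tilde h$ of that degree.

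### 3.1 A Global Lower Bound

**Lemma 1.** Let $\mathcal Y\subset\mathbb C^N$ be an $L$-dimensional subspace with $y_\Omega\in\operatorname{col}Y^o_\Omega$ for all $y\in\mathcal Y$. If $\deg h=j<K$, then $\rho:=L-\dim(\mathcal Y\cap\mathcal V(h))\ge\min(K-j,L)$.

*Proof.* Suppose not. The set $J=\{k:h(e^{\mathrm i2\pi f_k})\neq0\}$ has at least $K-j$ elements, so $r:=\operatorname{rank}S_J=\min(|J|,L)>\rho$.

Map $y\in\mathcal Y\cap\mathcal V(h)$ to the infinite sequence $y-Y^o\xi$, where $y_\Omega=Y^o_\Omega\xi$. The image vanishes on $\Omega$ and lies in a recurrence space of degree $j+|J|$. A vector in the kernel equals $Y^o\xi$ with $S_J\xi=0$, so the kernel has dimension at most $L-r$. Hence the image has dimension at least $r-\rho$. Now (2) gives

$$\operatorname{spark}^*(\Omega)\le(j+\rho)+(|J|-r)+1\le2K-L,$$

a contradiction. ∎

**Lemma 2.** Let $\epsilon\to0$ along a sequence and let $U=U_\epsilon\in\mathcal F$. Put $\tau_j=\lambda_j(T)+\epsilon$. Along a subsequence,

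$$F_\epsilon(U)\ge\min(K,2L)\ln(1/\epsilon)-C.$$

If $K<2L$, the term $\max\{0,\ln(1/\tau_K)\}$ can be added on the right.

*Proof.* We have $\operatorname{col}Y\subset\operatorname{col}T$ and $W\succeq Y^HT^+Y$. Taking a Schur complement gives

$$\det(I+U/\epsilon)\ge\det(I+T/\epsilon)\det\big(I+Y^H(T+\epsilon I)^{-2}Y\big).$$

The data force $Y^HY\succeq cI$. Let $\Theta$ be an orthonormal basis of $\operatorname{col}Y$, written in the eigenbasis of $T$. The last determinant is then at least

$$c\sum_{J\subset[N]}\det(\Theta_J\Theta_J^H)\prod_{i\in J}\tau_i^{-2}.$$

Pass to a subsequence along which $\Theta$, the eigenvectors and the ratios $\tau_{j+1}/\tau_j$ converge. Let $\rho_j$ be the rank of rows $j+1,\dots,N$ of $\lim\Theta$. The rows $i$ with $\rho_{i-1}>\rho_i$ are independent in the limit. Keep only the term in which $J$ consists of those among them with $\tau_i<1$. With $n(t)=\#\{i:\tau_i>t\}$, we obtain

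$$F_\epsilon(U)\ge\int_\epsilon^1\big(n(t)+2\rho_{n(t)}\big)\frac{dt}t-C.\tag{3}$$

Fix $1\le j<K$. If $\tau_{j+1}/\tau_j\not\to0$, the set $\{t:n(t)=j\}$ has bounded logarithmic measure.

Otherwise the $j$th exterior power of $T$, divided by its trace, tends to $\omega\omega^H$, where $\omega$ is the wedge product of the first $j$ limiting eigenvectors. By the Vandermonde decomposition, this exterior power is a sum of at most $\binom Nj$ positive rank-one terms, each coming from $j$ atoms. The largest term, normalized, must also tend to $\omega\omega^H$. The span of those eigenvectors is therefore a limit of spans of $j$ atoms, and so equals some $\mathcal V(h)$. Lemma 1, applied to $\mathcal Y=\lim\operatorname{col}Y$, gives $j+2\rho_j\ge\min(K+1,2L)$. This also holds for $j=0$, since $\rho_0=L$.

Thus the integrand in (3) is at least $K$ for $t<\tau_K$. For $t\ge\tau_K$ it is at least $\min(K+1,2L)$, outside a set of bounded logarithmic measure. ∎

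*Proof of Theorem 1.* Lemma 2 gives the lower bound. The matrix $U(I)$ has value $K\ln(1/\epsilon)+O(1)$. The choice $T=\epsilon I$, $Y=Y^o$, $W=Y^HY/\epsilon$ has value $2L\ln(1/\epsilon)+O(1)$. ∎

### 3.2 A Local Lower Bound

For $t>0$, let $U^{(t)}$ be obtained by replacing $(W,T)$ with $(W/t,tT)$. This is a homeomorphism of $\mathcal F$ that maps $U(P)$ to $U(tP)$. Let $m_{ij}(U)\ge0$ be the sum of the principal minors of $U$ with $i$ indices in the block $W$ and $j$ in the block $T$. Then

$$\det(I+U^{(t)}/\epsilon)=\sum_{i,j}m_{ij}(U)\,(\epsilon t)^{-i}(\epsilon/t)^{-j}.\tag{4}$$

For exact $U$ we have $m_{ij}(U)>0$ precisely when $i\le L$ and $i+j\le K$. This is because the upper rows of $X$ are independent and its lower rows span $\mathbb C^K$.

**Lemma 3.** Let $U_0$ be exact. For every $U\in\mathcal F$ in a neighborhood of $U_0$ there is an exact $U^\circ$ with $\|U-U^\circ\|\le Ce$, where $e=\lambda_{K+1}(U)$. Moreover,

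$$F_\epsilon(U^{(t)})\ge F_\epsilon(U^{\circ(t)})+\ln(1+e)\quad\text{whenever }\max(\epsilon t,\epsilon/t)\le c.$$

*Proof.* Let $U\to U_0=U(P_0)$. Write $U=U_K+O(e)$, where $U_K$ is the best rank-$K$ approximation of $U$.

Following Pisarenko [11], let $\mu\in[0,e]$ be the least eigenvalue of the leading block of $T$ of order $K+1$. Subtracting $\mu I$ from this block leaves a positive semidefinite Toeplitz matrix of rank $K$, with frequencies $g\to f$. Normalize its null vector to have last entry 1, and let the columns of $H(g)\in\mathbb C^{N\times(N-K)}$ be the shifts of that vector. Then $H(g)$ is smooth in $g$, and $\ker H(g)^H=\operatorname{col}A(g)$.

For each column $v$ of $H(g)$, the vector $Tv$ has $K+1$ consecutive entries of size $O(\mu)$. A vector in $\operatorname{col}U_0$ is determined by any $K$ consecutive entries of its lower block. The same holds, with uniform bounds, for the nearby space $\operatorname{col}U_K$. Hence $U\binom0v=O(e)$. It follows that

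$$TH(g)=O(e),\qquad Y=A(g)S'+O(e),\qquad S'\to S.$$

The differential of $(g,S')\mapsto A_\Omega(g)S'$ at $(f,S)$ is injective. To see this, suppose that $\sum_{k\in J}\gamma_ka'(f_k)s_k+A\dot S$ vanishes on $\Omega$, with all $\gamma_k\ne0$. Its columns, as infinite sequences, span at least $\operatorname{rank}S_J$ dimensions of a recurrence space of degree $K+|J|$. If $J\neq\emptyset$, then (2) gives $\operatorname{spark}^*(\Omega)\le2K-L+1$, which is false. So $J=\emptyset$ and $\dot S=0$.

Since $Y_\Omega=Y^o_\Omega$, we get $g=f+O(e)$, $Y=Y^o+O(e)$ and $TH(f)=O(e)$. A Hermitian Toeplitz matrix annihilating $H(f)$ has the form $APA^H$, and shift invariance makes $P$ diagonal. Therefore $T=APA^H+O(e)$ with diagonal $P\to P_0$. For matrices of rank $K$ near $U_0$, the block $W$ is a smooth function of $Y$ and $T$, because the Schur complement of the leading $K\times K$ block of $T$ vanishes. Applying this to $U_K$ and $U^\circ=U(P)$ proves the first claim.

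Put $\alpha_1=\epsilon t$ and $\alpha_2=\epsilon/t$, both at most 1. Let $\Phi$ and $\Phi^\circ$ be the values of (4) at $U$ and $U^\circ$. The terms of $\Phi$ with $i+j\le K$ sum to at least $(1-Ce)\Phi^\circ$. Also $\Phi^\circ\le C\alpha_1^{-i}\alpha_2^{-(K-i)}$ for some $i\le L$.

Choose a principal submatrix of type $(i,K-i)$ that is invertible in $U_0$. Its Schur complement in $U$ has an eigenvalue at least $e$, and hence a diagonal entry at least $e/(N+L)$. Adding that index gives a principal minor of order $K+1$ of size at least $ce$. Consequently

$$\Phi\ge\Big(1-Ce+\frac{ce}{\max(\alpha_1,\alpha_2)}\Big)\Phi^\circ,$$

which proves the second claim. ∎

### 3.3 Proof of Theorem 2

It suffices to show that every sequence $\epsilon\to0$, with any choice of minimizers, has a subsequence along which the conclusions hold.

*The case $K<2L$.* Let $U$ be a global minimizer. By Theorem 1 and Lemma 2, we may assume $\lambda_K(U)\ge\lambda_K(T)\ge c$. The bound $\det(I+U/\epsilon)\le C\epsilon^{-K}$ then gives $\lambda_1(U)=O(1)$ and $\lambda_{K+1}(U)=O(\epsilon)$. A subsequence converges to some $U_0\in\mathcal F$ which, like its Toeplitz block, has rank $K$. By the uniqueness stated after (1), $U_0$ is exact. Lemma 3 with $t=1$ and the minimality of $U$ force $e=0$. So $U$ is exact.

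*The case $K=2L$.* Define

$$\Psi(P)=\epsilon^K\det(I+U(P)/\epsilon)=\frac{\det(\epsilon P+PA^HAP+SS^H)}{\det P}.\tag{5}$$

We have $cI\preceq A^HA\preceq CI$, and the principal minors of $SS^H$ of order at most $L$ are positive. Hence $\Psi(P)$ is within constant factors of

$$\sum_{|J|\le L}\ \prod_{k\in J}p_k^{-1}\prod_{k\notin J}(\epsilon+p_k).$$

So $\Psi$ has a minimizer $tP'$ with $\det P'=1$, and its minimum is $O(1)$. The terms with $|J|=L$ bound every product of $L$ of the $p'_k$ from below, and by complementation also from above. Thus $P'$ stays in a compact set of positive diagonal matrices, and we may assume $P'\to P_0$.

By (4),

$$\Psi(tP')=\sum_{i\le L,\ i+j\le2L}m_{ij}(U(P'))\,\epsilon^{2L-i-j}t^{j-i}.$$

If $t$ is replaced by $\sqrt\epsilon$, every term except $m_{LL}$ tends to zero. The same must hold at the minimizing $t$. The terms $(L-1,L+1)$ and $(L,L-1)$ give $t\to0$ and $\epsilon/t\to0$. Lemma 3 now applies at $U(P_0)$. For feasible $U$ near $U(P')$ it gives

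$$F_\epsilon(U^{(t)})\ge F_\epsilon(U^{\circ(t)})\ge F_\epsilon(U(tP')).$$

Hence $U(tP')$ is a local minimizer.

*The RWTM iteration.* Fix a small $\epsilon$ and let $U^*$ be the minimizer in either case. It is the only minimizer of its own linearization, since otherwise strict concavity would give descent along a segment. The weights are positive definite, so the output $U$ of an iteration tends to $U^*$ as its input does.

If $U$ were not exact, Lemma 3 would give an exact $\tilde U$ near $U^*$ with $F_\epsilon(U)-F_\epsilon(\tilde U)\ge c_\epsilon\|U-\tilde U\|>0$. By continuity of the gradient, the linearized objective would then also be smaller at $\tilde U$ than at $U$, a contradiction. ∎

## 4. Proofs of the Resolution Limit

### 4.1 Stationarity Conditions

Dividing $U$, $S$ and $P$ by $\epsilon$ reduces any problem to $\epsilon=1$. For an exact $U=U(P)$ in this normalization, put

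$$B=(I+U)^{-1}=\begin{bmatrix}B_1&B_2^H\\B_2&B_3\end{bmatrix},\qquad w(f)=\big(a(f)^HB_3a(f)\big)^{1/2}\le1,$$

$$Q=P^{-1}SB_1^{1/2},\qquad Z=(P^{-1}+A^HA)^{-1}Q,\qquad x_k=a_k^H(I+T)^{-1}a_k .$$

The rows of $Q$ and $Z$ are denoted $q_k$ and $z_k$. Part (a) below combines the weighted atomic norm of [8] with Bernstein's inequality, as used for ANM in [12]. Parts (c) and (d) express the budget.

**Lemma 4.** If $U(P)$ is stationary, then:

- (a) $\|q_k\|=w(f_k)$ and $\|q_j-q_k\|\le2\pi N|f_j-f_k|$;
- (b) $Q^HZ=Z^H(P^{-1}+A^HA)Z=I-B_1$;
- (c) $p_kx_k\le2\operatorname{Re}(z_kq_k^H)\le1$;
- (d) $\operatorname{tr}[T(I+T)^{-1}]<2L$ and $\operatorname{tr}(I-B_3)<L$.

*Proof.* A decomposition $Y'=\sum_la(g_l)\gamma_l$ that fits the data, together with positive weights, defines a feasible $U'$ in the same way as $U(P)$. Minimizing $\operatorname{tr}(BU')$ over the weights gives

$$2\sum_lw(g_l)\|\gamma_lB_1^{1/2}\|+2\operatorname{Re}\operatorname{tr}(B_2^HY').\tag{6}$$

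Stationarity therefore forces $\|q_k\|=w(f_k)$. It also forces the true decomposition of $Y^oB_1^{1/2}$ to attain the atomic norm in which $a(f)$ has cost $w(f)$. A supporting functional of this norm is a matrix $V$ with $\|a(f)^HV\|\le w(f)\le1$ for all $f$ and $a_k^HV=q_k$. Bernstein's inequality gives (a).

Let $D=P+PA^HAP$. The Woodbury identity gives $D^{-1}=P^{-1}-A^H(I+T)^{-1}A$. Hence $B_1^{-1}=I+S^HD^{-1}S$, which is (b).

Let $\Sigma=D+SS^H$. As in (5), $\det(I+U(P))=\det\Sigma/\det P$. Setting its derivative in $p_k$ to zero gives

$$2\operatorname{Re}(\Sigma^{-1}SS^H)_{kk}=1-p_k(\Sigma^{-1})_{kk}.\tag{7}$$

Here $\Sigma^{-1}SS^H=D^{-1}SB_1S^H=P^{-1}ZQ^HP$. Also $0\le p_k(\Sigma^{-1})_{kk}\le p_k(D^{-1})_{kk}=1-p_kx_k$. This proves (c).

Summing (c) and using (b) gives the first part of (d). Summing (7) gives $2\operatorname{tr}(I-B_1)=K-\operatorname{tr}(I+X^HX)^{-1}=\operatorname{tr}(I-B)$. So $\operatorname{tr}(I-B_3)=\operatorname{tr}(I-B_1)<L$. ∎

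### 4.2 Proof of Theorem 3

Consider a sequence of instances as in the theorem, with $S$ and $\sigma$ fixed and $\delta=N|f_1-f_2|\to0$, each having an exact stationary point. The quantities $N$, $\Omega$ and $\epsilon$ may vary. We pass to subsequences freely, and constants are uniform along the sequence.

Apply Lemma 4 to $S/\epsilon$, so that $q_k=s_kB_1^{1/2}/(\epsilon p_k)$, and put $\beta=\lambda_{\min}(B_1)^{1/2}/\epsilon$. Steps 1–4 derive a contradiction if $K>2L$ or if $\beta$ is bounded.

*Step 1: a well-conditioned basis.* Let $\bar a_1=(a_1-a_2)/\delta$ and $\bar A=[\bar a_1,a_2,\dots,a_K]$. We claim that $\bar A^H\bar A\succeq cI$.

If $N$ is bounded, $\bar A$ tends to a confluent Vandermonde matrix of full column rank. If $N\to\infty$, group the frequencies whose mutual distances are $O(1/N)$. Inner products between groups tend to zero, by summation by parts. Within a group they tend to inner products in $L^2[0,1]$ of distinct exponentials $e^{\mathrm i2\pi\nu_kt}$, together with $\pm\mathrm i2\pi te^{\mathrm i2\pi\nu_2t}$ in the group of $f_2$. These functions are independent, which proves the claim.

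Put $\bar q_1=(q_1-q_2)/\delta$, $\bar z_1=\delta z_1$ and $\bar z_2=z_1+z_2$, leaving all other rows unchanged. Then

$$\bar A\bar Z=AZ,\qquad \bar q_1^H\bar z_1+\bar q_2^H\bar z_2=q_1^Hz_1+q_2^Hz_2 .$$

By Lemma 4(a) and (b), $\bar Q$ and $\bar Z$ are bounded and $\|z_k\|^2\le p_k$.

*Step 2: the derivative direction is negligible.* We may assume that exactly $\ell\ge1$ eigenvalues of $B_1$ are $O(\lambda_{\min}(B_1))$, and that the ratios of the others to $\lambda_{\min}(B_1)$ tend to infinity. Let $\Pi$ be the projector onto the eigenvectors of these $\ell$ eigenvalues. Then $\|q_k\Pi\|\le C\beta/p_k$. Since $\|q_k\|\le1$, we also have $p_k\ge c\beta$. We claim that

$$\|\bar q_1\Pi\|\,\|\bar z_1\|\to0.\tag{8}$$

With $p=\min(p_1,p_2)$, we have $\|\bar z_1\|\le\delta(\sqrt p+C)$ and $\|\bar q_1\Pi\|\le C\min\{1,\beta/(p\delta)\}$. So (8) holds if $p\delta^2\to0$. It also holds if $p\delta^2\ge c$ and $\beta$ is bounded.

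In the remaining case $p\delta^2\ge c$ and $\beta\to\infty$, so $K>2L$ and all $p_k\to\infty$. Since

$$T\succeq\tfrac13\,\bar A\operatorname{diag}(p\delta^2,p,p_3,\dots,p_K)\bar A^H,$$

we get $\lambda_{K-1}(T)\to\infty$ and $\lambda_K(T)\ge c$. Hence eventually $\operatorname{tr}[T(I+T)^{-1}]>K-1\ge2L$, contrary to Lemma 4(d).

*Step 3: $\ell=L$ is impossible.* In this case $B_1$ has bounded condition number. By genericity, $s_1$ is not a positive multiple of $s_2$. Hence $\|q_1-q_2\|\ge c(\|q_1\|+\|q_2\|)$, and so $q_1,q_2\to0$.

With (8), this gives $z_1q_1^H+z_2q_2^H\to0$. Lemma 4(c) yields $p_1x_1+p_2x_2\to0$. Also $x_2\le w(f_2)^2\to0$, because $B_3\succeq(I+T)^{-1}$.

By Step 1 there is a unit vector $u$ orthogonal to $a_3,\dots,a_K$ with $|u^Ha_2|\ge c$. The Cauchy–Schwarz inequality gives $|u^Ha_k|^2\le x_k(1+u^HTu)$. Multiplying by $p_k$ and summing over $k=1,2$ shows that $u^HTu\to0$. Then $x_2\ge c^2/2$ eventually, a contradiction.

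*Step 4: $\ell<L$ is impossible.* This dimension count is in the spirit of the existence condition for Tyler's scatter estimator [13].

Suppose that $\lim q_k\Pi\ne0$. Then $\beta/p_k\ge c$. Since $q_k(I-\Pi)$ is bounded, the eigenvalue gap forces $s_k(I-\Pi)\to0$. Any $\ell+1$ rows of $S$ are independent, so at most $\ell$ indices $k\in[K]$ have $\lim q_k\Pi\ne0$.

Let $J$ be the set of such indices with $k\ge2$. We have $\Pi B_1\to0$. By Lemma 4(b) and (8), the limits satisfy

$$\Pi=\sum_{k\in J}(q_k\Pi)^H\bar z_k .$$

Comparing ranks gives $|J|=\ell$. Moreover $2\notin J$, since $q_1$ and $q_2$ have the same limit and we would otherwise have $\ell+1$ such indices.

Write the limit of $\Pi$ as $EE^H$ with $E^HE=I_\ell$. Then $E^H=(Q_JE)^HZ_J$. The square matrix $Q_JE$ is therefore invertible, and $Z_JQ_J^H=I_\ell$. So $z_kq_k^H\to1$ for $k\in J$, contrary to Lemma 4(c). This proves part 2 of the theorem.

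*Step 5: global minimizers when $K=2L$.* Steps 1–4 show that $\beta\to\infty$. Since $\beta\le1/\epsilon$, we have $\eta:=\max(\delta,\epsilon)\to0$. We return to the original scaling and compare values.

Write $A=\bar AR$, where $R$ has rows $\delta e_1^T,(e_1+e_2)^T,e_3^T,\dots,e_K^T$ in terms of the standard basis vectors. Then $A^HA\succeq cR^HR$. Given $P$, split $\{3,\dots,K\}$ into sets $J,J'$ of size $L-1$ with $\prod_Jp_k\ge\prod_{J'}p_k$. Apply the Cauchy–Binet formula, keeping only the minor formed by $S^HP^{-1/2}$ and rows $\{2\}\cup J$ of $RP^{1/2}$. This gives

$$\det(X^HX)\ge c\left|\sqrt{p_1/p_2}\,\det S_{\{2\}\cup J'}-\sqrt{p_2/p_1}\,\det S_{\{1\}\cup J'}\right|^2 .$$

The two minors have a nonreal ratio, so the right side is bounded away from zero. Thus every exact matrix satisfies $\det(I+U/\epsilon)\ge c\epsilon^{-2L}$.

To construct a competitor, write $Y^o=A_0S_0+\delta\bar a_1s_1$. Here $A_0=[a_2,\dots,a_K]$, and $S_0$ has rows $s_1+s_2,s_3,\dots,s_K$. By Bernstein's inequality and duality, $\bar a_1=\sum_l\gamma_la(g_l)$ with $\sum_l|\gamma_l|\le7$. Put $T_0=\sum_l|\gamma_l|a(g_l)a(g_l)^H$ and $t=\epsilon/\eta$, and let

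$$U'=X_0X_0^H+\begin{bmatrix}7\delta^2s_1^Hs_1/\epsilon&\delta s_1^H\bar a_1^H\\ \delta\bar a_1s_1&\epsilon T_0\end{bmatrix},\qquad X_0=\begin{bmatrix}t^{-1/2}S_0^H\\ t^{1/2}A_0\end{bmatrix}.$$

Both summands are positive semidefinite, so $U'\in\mathcal F$. The second is at most twice its block diagonal part. Hence

$$I+U'/\epsilon\preceq\Gamma+X_0X_0^H/\epsilon,\qquad \Gamma=\operatorname{diag}(C\eta^2\epsilon^{-2}I_L,\ I+2T_0).$$

We have $\det(I+2T_0)\le e^{14}$. The matrix $X_0^H\Gamma^{-1}X_0/\epsilon$ has order $2L-1$ and norm at most $C/\eta$. Therefore

$$\det(I+U'/\epsilon)\le C(\eta/\epsilon)^{2L}\eta^{-(2L-1)}=C\eta\,\epsilon^{-2L}.$$

Eventually $U'$ has a smaller value than every exact matrix. This proves part 1. ∎

### 4.3 Proof of Theorem 4

Let $y'=\sum_l\gamma_la(g_l)$ fit the data, with $\theta:=\sum_k|s_k|-\sum_l|\gamma_l|>0$. Taking the $m$-fold copy of a decomposition multiplies the signal by $\sqrt m$ and inserts $m-1$ zeros after each entry. So the copy of $y'$ fits the copied data, and its distance from the copy of $Y^o$ is $\sqrt m\,\|y'-Y^o\|$.

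Suppose the copied instance has an exact stationary point $U$, and let $B=(I+U/\epsilon)^{-1}$. Here $B_1$ is a scalar, and $0\preceq B\preceq I$ gives $\|B_2\|\le B_1^{1/2}$. Comparing the two decompositions by (6) yields

$$\sum_k|s_k|\sum_{j=0}^{m-1}w\Big(\frac{f_k+j}m\Big)\le m\sum_l|\gamma_l|+\sqrt m\,\|y'-Y^o\|.$$

For each $k$, the $m$ atoms in the inner sum are orthonormal. Since $w\ge w^2$, that sum is at least $m-\operatorname{tr}(I-B_3)$. This exceeds $m-1$ by Lemma 4(d), which does not require genericity. Hence

$$m\theta\le\sum_k|s_k|+\sqrt m\,\|y'-Y^o\|.$$

This inequality does not involve $\epsilon$ and is false for all large $m$. ∎

## 5. Conclusion

We determined when the log-det relaxation of [1] is free of a resolution limit. For generic amplitudes under the spark condition (1), its global minimizers are separation-free if and only if $K<2L$. It has an exact local minimizer at every separation if and only if $K\le2L$. With one measurement vector its worst-case separation requirement is no weaker than that of ANM. Explicit values of $\epsilon_0$ and $\delta_0$, the noisy case, and the behavior of early-stopped iterates remain open.
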